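# Greedy Inversion of Single-Scattering Holograms of Random Droplet Clouds at Constant Shadow Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** An in-line hologram with about $R^2$ independent pixels can depict a volume with about $R^3$ resolution cells. Recovery conditions based on sums of correlations reach about $R$ droplets in such a volume, and the average-case theory of sparse recovery points to $R^2/\log R$. We show that for random clouds and polynomially small noise the correct order is $R^2$. Thus the shadows of the droplets may cover a fixed fraction of the cross-section.

We use the single-scattering Fresnel model, including the twin image and the quadratic term, with large $R$ and without a grid. The cloud is a Poisson sample from which the few droplets with a neighbour within distance $R^\beta$ are removed, where $0<\beta\le1/4$. The unknown amplitudes are independent and identically distributed, with moduli bounded above and below. For noise of norm $O(R^{-15})$, a greedy method with a convex fitting step recovers all of about $s_0R^2$ droplets with high probability, and its error is linear in the noise. Conversely, at this noise level no method succeeds beyond a larger constant times $R^2$, and constant shadow density is impossible unless the noise per droplet is polynomially small.

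## 1. Introduction

We consider the hologram of $N$ droplets in the model of Denis, Lorenz and Trede [1]. Lateral lengths are measured in droplet radii $r_0$ and depths in units of $2\pi r_0^2/\lambda_0$, where $\lambda_0$ is the wavelength. The droplets sit at points $p_j=(x^j,z^j)$ of $\Omega=[0,R]^3$, at distance $Z+z^j$ from the detector, where $Z=100R$. The recorded intensity is

$$G=|1-U|^2,\qquad U=\sum_j\alpha_j\,(\chi*\psi_{Z+z^j})(\cdot-x^j),\qquad \psi_z(X)=\frac{e^{i|X|^2/2z}}{2\pi iz}.\tag{1}$$

Here $\chi$ is the indicator function of the unit disc. In section 4 we reduce (1), on a detector of area $O(R^2)$, to the linear equation

$$Ku=v,\qquad u=\sum_j\alpha_j\delta_{p_j},\qquad Ku(\xi)=\int e^{-i\Phi_p(\xi)}\,du(p),\tag{2}$$

in $H=L^2(\Xi)$, where $\Xi=[-1,2]\times[1,3]$ and $\Phi_{(x,z)}(\xi)=x\cdot\xi+z|\xi|^2/2$. We are given $v^\varepsilon$ with $\|v^\varepsilon-v\|\le\varepsilon$.

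The resolution bound in [1] concerns droplets on a line parallel to the detector, and is offered there as a first step towards the resolution power of droplet holography. We determine the order of this resolution power for the following clouds, which fill a volume.

**Definition 1.1.** Fix $0<\beta\le1/4$ and $A\ge1$, and put $\rho=R^\beta$. Let $\Pi$ be a Poisson process on $\mathbb R^3$ with intensity measure $\Lambda=(s/R)\,dp$. The *random cloud of density $s$* consists of the points of $\Pi\cap\Omega$ that have no other point of $\Pi$ within distance $\rho$. The amplitudes are i.i.d. complex numbers, independent of $\Pi$, with $1\le|\alpha_j|\le A$.

Identical droplets are included. The expected fraction of removed points is $O(sR^{3\beta-1})$, so $N\approx sR^2$. The *shadow density* $\pi N/R^2\approx\pi s$ is the usual empirical measure of the difficulty of a hologram [3]; see [4] for the related speckle analysis.

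We prove that for $s\le s_0(\beta,A)$, large $R$ and $\varepsilon\le R^{-15}$, the cloud is recovered with high probability and total error at most $R^3\varepsilon$ (theorem 3.1). We also prove that, at noise level $\delta\sqrt{sR^2}$ with $R^{-20}\le\delta\le1/2$, every method fails for $C\log(1/\delta)/\log R\le s\le R^{1/8}$ (theorem 4.2).

As in [2], droplets are detected by correlation and then subtracted. The new ingredients are the order in which this is done and the choice of the correlations. We peel the cloud along the level sets of the convex function

$$h(p)=x_1+\frac{z^2}{2R},\qquad p=(x_1,x_2,z),$$

and look at each point through slits of directions that are nearly tangent to its level set.

Let $b_0$ be a smooth probability density, positive on $(-1,1)$ and zero elsewhere, and put $b(\tau)=b_0(\tau_1)b_0(\tau_2)$. For $p\in\Omega$, a slit width $0<\theta\le1$ and a polynomial $P$, define

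$$B^P_\theta[v](p)=\int b(\tau)P(\tau)\,\big(v\,e^{i\Phi_p}\big)\big(\xi^p+(\theta\tau_1,\tau_2)\big)\,d\tau,\qquad \xi^p=(z/R,\,2).$$

We average over logarithmically many widths:

$$J=\Big\lfloor\frac\beta4\log_2R\Big\rfloor,\qquad \theta_0=2^{-J},\qquad T=R\theta_0^2,\qquad B=\frac1J\sum_{l=1}^JB^1_{2^{-l}}.$$

The projection step of orthogonal matching pursuit is replaced by a convex problem. Given a level $a$ and closed boxes $C_i$, called *cells*, with centres $c_i$, put $w_i=\big((h(c_i)-a)_+/R\big)^{16/\beta}$. The *fit at level $a$* is

$$\min\sum_{i\ge1}w_i\|\mu_i\|\quad\text{subject to}\quad\Big\|v^\varepsilon-K\sum_{i\ge0}\mu_i\Big\|\le\varepsilon,\quad\sum_{i\ge0}\|\mu_i\|\le R^3.\tag{3}$$

Here $\mu_0$ is a complex measure on $\Omega\cap\{h\le a\}$, each other $\mu_i$ is a complex measure on $C_i$, and measures carry the total variation norm. The resulting estimates are

$$\hat\alpha_i=\mu_i(C_i),\qquad \hat p_i=\operatorname{Re}\Big(\hat\alpha_i^{-1}\int q\,d\mu_i(q)\Big).$$

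Finally, let $\mathcal C=[-C_0/\theta_0,C_0/\theta_0]\times[-C_0,C_0]^2$, with $C_0$ from proposition 2.2.

> **Algorithm 1.2 (Peeling pursuit).** Set $a:=2R$ and $\hat u:=0$.
>
> **While** $a+T\ge0$:
> 1. Set $a:=a-T$.
> 2. Consider the points $p\in\Omega$ with $a\le h(p)\le a+2T$ and $|B[v^\varepsilon-K\hat u](p)|\ge1/2$. As long as possible, select the one with the largest correlation among those at distance at least $\rho/2$ from the points already selected in this round.
> 3. Give each selected $p$ the cell $p+\mathcal C$, and each atom $\hat p$ of $\hat u$ the cell $\hat p+[-1,1]^3$.
> 4. Fit at level $a$. Set $\hat u:=\sum\hat\alpha_i\delta_{\hat p_i}$, summing over the $i$ with $h(c_i)\ge a+T/2$ and $h(\hat p_i)>a+T$.
>
> **Return** the estimates of a last fit at level $a=-10R$, with cells $\hat p+[-1,1]^3$ around the atoms of $\hat u$.

There are $O(R^{\beta/2})$ levels, and they are deterministic.

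Earlier guarantees for holography and related imaging problems on a grid rest on coherence or on sums of correlations [1, 5, 6, 7]. In our geometry a fixed fraction of all pairs of atoms has correlation of order $1/R$, so such conditions end at $N\approx R$. Off-grid localization of separated scatterers is treated in [8]. For random supports in incoherent dictionaries, [9, 10] allow a sparsity equal to the number of data divided by a logarithm, which here corresponds to $R^2/\log R$.

For specially designed random matrices, this logarithm can be removed by spatial coupling [11, 12]. Successive decoding plays a similar role in [13]. Our observation is that free propagation through a volume already provides such a coupling. Peeling along a convex foliation is familiar from ray transforms [14].

Section 2 treats the selection step. Section 3 treats the fit and proves the main theorem. In section 4 we return to the intensity (1) and show that the order $R^2$ is optimal.

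Throughout, $R$ is large. Constants in $\lesssim$ and $\asymp$ depend only on $\beta$, $A$ and fixed cutoff functions. A quantity is *negligible* if it is $O(R^{-m})$ for every $m$. We use the Mecke formula [18, theorem 4.4]: for measurable $F\ge0$,

$$\mathbb E\sum_{q_1,\dots,q_l\in\Pi\text{ distinct}}F\big(q;\Pi\setminus\{q_1,\dots,q_l\}\big)=\int\mathbb E\,F(q;\Pi)\,d\Lambda^l(q).$$

## 2. Detection Conditions

Write $\Gamma^P_\theta(p,q)=B^P_\theta[K\delta_q](p)$ and $\Gamma(p,q)=B[K\delta_q](p)$. For $p=(x,z)$ and $y=q-p$, put

$$Y=Y_{p,\theta}(q)=\big(\theta(y_1+y_3z/R),\ y_2+2y_3,\ y_3\big),\qquad g_\theta(\tau)=\Big(\tau_1,\tau_2,\frac{\theta^2\tau_1^2+\tau_2^2}2\Big).$$

Expanding the quadratic phase gives, for every $\tau\in\mathbb R^2$,

$$\Phi_y\big(\xi^p+(\theta\tau_1,\tau_2)\big)=\Phi_y(\xi^p)+Y\cdot g_\theta(\tau).\tag{4}$$

For $P=\sum P_\gamma\tau^\gamma$ we use the submultiplicative norm $\|P\|=\sum2^{|\gamma|}|P_\gamma|$. We also set

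$$E(t,t')=\frac{(1+|t'|)^{3/2}}{(1+|t|+|t'|)^2},\qquad m_\theta(p,q)=E(Y_1,\theta^2y_3)\,E(Y_2,y_3).$$

**Lemma 2.1 (Correlations).** *Let $p\in\Omega$, $q\in\mathbb R^3$ and $\rho^{-1/2}\le\theta\le1$.*

*(a) We have $|\Gamma^P_\theta|\lesssim\|P\|m_\theta$ and $m_\theta\le(1+|Y|)^{-1/2}$. In particular, $m_\theta\lesssim\rho^{-1/4}$ if $|y|\ge\rho/3$.*

*(b) Let $2\le r\le3$ and fix both depths. The integral of $m_\theta^r$ over the lateral position of $p$, or of $q$, is $\lesssim\theta^{1-r}|y_3|^{2-r}$.*

*(c) The quotient $\Gamma^P_\theta(p,q)/\|P\|$ is negligible unless*

$$h(q)\ge h(p)-5R\theta^2+\frac{y_3^2}{4R}\qquad\text{and}\qquad|y_2|\le4|y_3|+R\theta.\tag{5}$$

*Proof.* By (4), each monomial of $P$ contributes, up to a phase, a product of two integrals

$$\int b_0(\tau)\,\tau^ke^{-i(t\tau+t'\tau^2/2)}\,d\tau,$$

with $(t,t')=(Y_1,\theta^2y_3)$ and $(Y_2,y_3)$. Van der Corput's lemma [19, chapter VIII] bounds such an integral by $C2^k(1+|t'|)^{-1/2}$. If $|t|\ge2|t'|+1$, integration by parts bounds it by $C_m2^k|t|^{-m}$ for every $m$. Hence it is $\lesssim2^kE(t,t')$. Since $E(t,t')\le(1+|t|+|t'|)^{-1/2}$ and $|Y|\gtrsim\theta|y|$, we obtain (a).

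Part (b) follows from $\int E(t,t')^r\,dt\lesssim(1+|t'|)^{1-r/2}$, which holds for $1\le r\le3$.

For (c), note that $Y_1/\theta=h(q)-h(p)-y_3^2/2R$. If the first condition in (5) fails, then

$$|Y_1|\ge\theta\Big(5R\theta^2+\frac{y_3^2}{4R}\Big)\ge R\theta^3+2\theta^2|y_3|.$$

If the second fails, then $|Y_2|\ge R\theta+2|y_3|$. As $R\theta^3\ge R^{5/8}$, integration by parts applies in both cases. ∎

Thus a narrow slit sees the part of the cloud below the front only over a short range of depths. The next proof shows that averaging over $J$ slits reduces the variance of the interference to $O(s/J)$. This gain pays for the union bound over all positions.

For a level $a$ of the loop, let $u_a$ be the restriction of $u$ to $\{h\le a+2T\}$.

**Proposition 2.2 (Detection at the front).** *There are $C_0$ and $s_0>0$ such that, for $s\le s_0$, the following holds with probability at least $1-R^{-3}$. For every level $a$ of the loop and every $p\in\Omega$ with $h(p)\ge a$:*

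*(i) if $p$ is a droplet of $u_a$, then $|B[Ku_a](p)|\ge3/4$;*

*(ii) if $|B[Ku_a](p)|\ge1/4$, then $p+\mathcal C$ contains a droplet of $u_a$.*

*Proof.* Fix $a$ and $p$. Let $F(q)=\Gamma(p,q)$ if $q\in\Omega$, $h(q)\le a+2T$ and $|q-p|\ge\rho/3$, and let $F(q)=0$ otherwise. We estimate $S=\sum_j\alpha_jF(p_j)$. By lemma 2.1(a), $|F|\lesssim\rho^{-1/4}$.

Suppose that $\theta\ge\theta_0$ and $h(q)\le h(p)+2T$. Then (5) implies $y_3^2\le28R^2\theta^2$. So on the slice with given $y_3$, only widths $\theta\ge|y_3|/6R$ matter. By lemma 2.1(b), each has lateral $L^2$ norm $\lesssim\theta^{-1/2}$. Summing the geometric series gives

$$\int|F|^2\,d\Lambda\lesssim\frac{s}{RJ^2}\int_{-R}^R\frac{dy_3}{\max(\theta_0,|y_3|/R)}\lesssim\frac sJ.\tag{6}$$

For the mean, stationarity of the thinned process gives $|\mathbb ES|\le A|\int F\,d\Lambda|$. Restoring the omitted ball changes this integral by $O(s\rho^3/R)$. Each $\Gamma^1_\theta$ is a product of an integral in $\xi_1$ and an integral in $\xi_2$.

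Integrate the second factor over the second coordinate of $q$, which ranges over $[0,R]$. This gives two oscillatory integrals with the smooth amplitude $b_0(\xi_2-2)/\xi_2$, and both are $\lesssim(1+|y_3|)^{-1/2}$. The first factor has $L^1$ norm $\lesssim\theta^{-1}+|y_3|^{1/2}$ in the first coordinate of $q$. Consequently

$$|\mathbb ES|\lesssim\frac sR\big(\rho^3+\theta_0^{-1}R^{1/2}+R\big)\lesssim s.$$

Now tile space by cubes of side $\rho/2$. A cube contains at most one droplet, and its contribution to $S$ depends only on the marked process within distance $\rho$ of it. Sorting the cubes by their indices modulo $6$ gives $216$ classes, each consisting of independent contributions. Bernstein's inequality and (6) yield

$$\mathbb P\big(|S|>\tfrac1{16}\big)\lesssim\exp\big(-c\min(J/s,\rho^{1/4})\big).$$

Since $J\asymp\log R$, this probability is at most $R^{-20}$ if $s_0$ is small.

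Take a union bound over the levels and over $R^{-4}$-nets of the sets $\Omega\cap\{h\ge a\}$. The kernel $\Gamma$ is uniformly Lipschitz on $\Omega\times\Omega$, and $\|u\|\le R^3$ by separation. A ball of radius $\rho/3$ contains at most one droplet. Hence, for every $p$ under consideration, $B[Ku_a](p)$ is within $1/8$ of $0$ or of a single term $\alpha_j\Gamma(p,p_j)$. If $p$ is itself a droplet of $u_a$, it is within $1/8$ of that droplet's term.

Since $\Gamma(p,p)=1$, this proves (i). In case (ii) we get $|\Gamma^1_\theta(p,p_j)|\ge1/(8A)$ for some $\theta\ge\theta_0$. Then $|Y|\lesssim1$ by lemma 2.1(a), so $p_j\in p+\mathcal C$ for a suitable $C_0$. ∎

## 3. Exact Recovery and Error Bounds in the Presence of Noise

**Theorem 3.1 (Recovery at constant shadow density).** *For $0<\beta\le1/4$ and $A\ge1$ there are $s_0>0$ and $R_0$ with the following property. Let $R\ge R_0$ and let $u$ be a random cloud of density $s\le s_0$. With probability at least $1-1/R$, simultaneously for all $0\le\varepsilon\le R^{-15}$ and all $v^\varepsilon$ with $\|v^\varepsilon-Ku\|\le\varepsilon$, algorithm 1.2 returns exactly $N$ droplets. After relabelling,*

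$$\sum_{j=1}^N\big(|\hat\alpha_j-\alpha_j|+|\hat p_j-p_j|\big)\le R^3\varepsilon.$$

*In particular, exact data are inverted exactly.*

To apply proposition 2.2 we must subtract the droplets above the front almost perfectly, while those below it are still unknown. This must also be done without losing a logarithm.

The next lemma is the tool for this. It says that a combination of functions attached to the points of $\Pi$ cannot be large on $\Pi$ and small on average. The proof combines Maurey's sampling argument [15] with the idea of sample compression [16].

**Lemma 3.2 (Sampling inequality).** *Let $2<r\le3$, $\sigma=\frac13(\frac12-\frac1r)$ and $0<\eta<1$. There are $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$.*

*Let $Q\subset\Omega$ satisfy $\Lambda(Q)\le n$. For $q\in\Omega$ and $\gamma$ in a countable set, let $f_{q,\gamma}:Q\to\mathbb C$ and $\pi(q,\gamma)\ge0$ be deterministic and jointly measurable, with*

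$$\sum_\gamma\pi(q,\gamma)\le1,\qquad\int_\Omega\sum_\gamma\pi(q,\gamma)\,d\Lambda(q)\le n.$$

*Let $\omega$ be the sum of $\Lambda|_Q$ and the counting measure of $\Pi\cap Q$. With probability at least $1-\exp(-n^\sigma)$, every finite sum $\varphi=\sum c_{q,\gamma}f_{q,\gamma}$ over pairs with*

$$q\in\Pi\cap\Omega,\qquad\pi(q,\gamma)>0,\qquad\|f_{q,\gamma}\|_{L^r(\omega)}\le\kappa n^{-3\sigma}$$

*satisfies*

$$\sum_{p\in\Pi\cap Q}|\varphi(p)|\le\eta\sum|c_{q,\gamma}|\log\frac e{\pi(q,\gamma)}+n^{2\sigma}\int_Q|\varphi|\,d\Lambda.\tag{7}$$

*Proof.* Outside an event of probability $e^{-n/3}$, the set $Q$ contains at most $2n$ points of $\Pi$. Suppose that (7) fails, and scale its left side to $\eta$. Then

$$\sum|c_{q,\gamma}|\log\frac e{\pi(q,\gamma)}\le1,\qquad\int_Q|\varphi|\,d\Lambda\le\eta n^{-2\sigma}.$$

Since $\sum_{k\le2n}k^{\sigma-1}\le(2n)^\sigma/\sigma$, there is an integer $1\le k\le2n$ such that at least $k$ points of $\Pi\cap Q$ satisfy

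$$|\varphi(p)|\ge t:=\sigma\eta k^{-1}\lambda^{-\sigma},\qquad\lambda:=2n/k.$$

On $\Pi\cap Q$ we have $|\varphi|\le\kappa n^{-3\sigma}$. Hence $k\ge\sigma\eta n^{2\sigma}/(2\kappa)$, which is at least $n^{2\sigma}$ for small $\kappa$. Put $m=\lceil\kappa k\lambda^{-\sigma}\rceil$. For large $n$ we have $\kappa k\lambda^{-\sigma}\ge1$, so $m\le2\kappa k\lambda^{-\sigma}$.

*Compression.* Consider the random function that equals

- $2\operatorname{sgn}(\operatorname{Re}c_{q,\gamma})f_{q,\gamma}$ with probability $|\operatorname{Re}c_{q,\gamma}|/2$,
- $2i\operatorname{sgn}(\operatorname{Im}c_{q,\gamma})f_{q,\gamma}$ with probability $|\operatorname{Im}c_{q,\gamma}|/2$,
- $0$ with the remaining probability.

Its mean is $\varphi$. Give a nonzero draw the cost $\log(1/\pi(q,\gamma))$, so that the expected cost of a draw is at most $1$. Let $\tilde\varphi$ be the average of $m$ independent draws. Symmetrization and Khintchine's inequality give

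$$\mathbb E\|\tilde\varphi-\varphi\|_{L^r(\omega)}\le C\kappa n^{-3\sigma}m^{-1/2}.$$

Some realization has error at most three times this bound and total cost at most $3m$. For this realization,

$$\omega\{|\tilde\varphi-\varphi|>t/4\}\le\Big(\frac{12C\kappa n^{-3\sigma}}{t\sqrt m}\Big)^r\le k\Big(\frac{C'\sqrt\kappa\,\lambda^{-3\sigma/2}}{\sigma\eta}\Big)^r\le\frac k{200},$$

provided that $\kappa$ is small. For large $n$, also

$$\Lambda\{|\varphi|>t/4\}\le4\eta n^{-2\sigma}/t\le k/200.$$

Therefore $W=\{p\in Q:|\tilde\varphi(p)|>t/2\}$ has $\Lambda(W)\le k/100$. Nevertheless it contains at least $k-k/200-m\ge k/2$ points of $\Pi$ that were not drawn.

*Counting.* Fix $k$, which determines $t$ and $m$. Call a *sample* a multiset of at most $m$ triples $(q,\gamma,\text{phase})$, with $q\in\Pi\cap\Omega$, phase in $\{\pm1,\pm i\}$ and total cost at most $3m$. A sample determines $W$.

A Poisson variable with mean at most $k/100$ reaches $k/2$ with probability at most $(e/50)^{k/2}\le e^{-k}$. By the Mecke formula, the probability that some sample has the properties above is at most $e^{-k}$ times the expected number of samples.

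Put $x=m/(8n)\le1/8$ and give each triple the weight $x\pi(q,\gamma)$. The product of the weights in a sample is at least $x^me^{-3m}$. The sum of these products over all multisets is

$$\prod_{q\in\Pi\cap\Omega}\prod_\gamma\big(1-x\pi(q,\gamma)\big)^{-4}\le\prod_{q\in\Pi\cap\Omega}\Big(1+8x\sum_\gamma\pi(q,\gamma)\Big).$$

Its expectation is at most $e^{8xn}=e^m$. So the logarithm of the expected number of samples is at most

$$m\log\frac{8e^4n}m\le2\kappa k\lambda^{-\sigma}\log\frac{4e^4\lambda^{1+\sigma}}\kappa\le\frac k2,$$

uniformly in $\lambda\ge1$, if $\kappa$ is small. Summing $e^{-k/2}$ over $k\ge n^{2\sigma}$ completes the proof. ∎

For a single droplet we use the quadratic growth argument known from super-resolution [17].

**Lemma 3.3 (One cell).** *Let $p\in\Omega$, $0<\theta\le1$, $Y=Y_{p,\theta}$ and $\alpha\in\mathbb C$. Let $\mu$ be supported in $\{|Y|\le C_1\}$. Put $\nu=\mu-\alpha\delta_p$ and $d\tilde\nu(q)=e^{-i\Phi_{q-p}(\xi^p)}d\nu(q)$, and define*

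$$\mathsf e=\Big|\int d\tilde\nu\Big|+\Big|\int Y\,d\tilde\nu\Big|+\int|Y|^2\,d|\mu|,\qquad X=\sum_{P\in\mathcal P_\theta}\Big|\int\Gamma^P_\theta(p,\cdot)\,d\nu\Big|,$$

*where $\mathcal P_\theta$ consists of $1$ and the three components of $g_\theta$. Then*

$$c\,\mathsf e\le CX+\|\mu\|-|\alpha|,$$

*with $c,C>0$ depending only on $C_1$ and $b$.*

*Proof.* The four polynomials in $\mathcal P_\theta$ are linearly independent for every $\theta\in[0,1]$. By compactness, their Gram matrix in $L^2(b\,d\tau)$ is uniformly invertible. By (4),

$$1-|\Gamma^1_\theta|^2=\iint b(\tau)b(\tau')\Big(1-\cos\big(Y\cdot(g_\theta(\tau)-g_\theta(\tau'))\big)\Big)\,d\tau\,d\tau'.$$

This is positive for $Y\ne0$ and has a positive definite Hessian at $0$, including when $\theta=0$. Hence $|\Gamma^1_\theta|\le1-c'|Y|^2$ for $|Y|\le C_1$.

With $I=\int|Y|^2\,d|\mu|$ we obtain

$$|\alpha|\le X+\Big|\int\Gamma^1_\theta(p,\cdot)\,d\mu\Big|\le X+\|\mu\|-c'I.$$

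Expanding $e^{-iY\cdot g_\theta}$ to first order and inverting the Gram matrix gives $\mathsf e\le C'(X+I)$. The two inequalities imply the claim. ∎

**Proposition 3.4 (Error bounds for the fit).** *If $s_0$ is small and $s\le s_0$, the following holds with probability at least $1-R^{-3}$, for every level $a$ of the algorithm and all data with $\varepsilon\le R^{-15}$.*

*Suppose that the cells correspond bijectively to a set of droplets $p_i\in C_i$ that includes all droplets with $h>a$. Suppose that each $C_i$ is a translate of $[-1,1]^3$, or a translate of $\mathcal C$ with $h(p_i)\le a+2T$. Then every minimizer of (3) satisfies:*

*(i) at a level of the loop, $|\hat\alpha_i-\alpha_i|+|\hat p_i-p_i|\le R^{-3}$ whenever $h(c_i)\ge a+T/2$;*

*(ii) at the level $a=-10R$, $\sum_i(|\hat\alpha_i-\alpha_i|+|\hat p_i-p_i|)\le R^3\varepsilon$.*

*Proof.* Put $r=2+\beta/4$, $M=32/\beta$ and $\theta_*=\theta_0^2\ge\rho^{-1/2}$. We choose $\eta$ at the end. It determines $\kappa$ in lemma 3.2, and then $s_0$. No implied constant depends on these choices. We may assume $N\le R^2$, which fails with exponentially small probability.

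*Step 1: blocks.* For $q\in\Omega$ with $h(q)>a$, let $\theta(q)$ be the power of two with

$$10R\theta(q)^2\le h(q)-a<40R\theta(q)^2.$$

Then $\theta(q)\le1$, with equality everywhere at the last level. For each dyadic $\theta\in[\theta_*,1]$, divide $\{\theta(\cdot)=\theta\}$ into $\theta^{-2}$ blocks $Q$ by cutting the $(x_2,z)$-square into squares of side $R\theta$. We have

$$\Lambda(Q)\le n_Q:=R^2\theta^4,\qquad R\le n_Q\le R^2.$$

We say that $p\in Q$ *sees* $q\in\Omega$ if, with $y=q-p$,

$$h(q)>a,\qquad\theta(q)\ge\theta/2,\qquad|y_3|\le13R\theta(q),\qquad|y_2|\le60R\theta(q).$$

If $p$ does not see $q$, then $\Gamma^P_\theta(p,q')$ is negligible for $P\in\mathcal P_\theta$ and $|q'-q|\lesssim1/\theta_0$. Indeed, suppose that (5) holds for $q'$. Since $1/\theta_0=o(R\theta^2)$, we get

$$h(q)-a\ge4R\theta^2+\frac{y_3^2}{4R}.$$

This gives the first three conditions, and the second part of (5) then gives the fourth.

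Let $Q^+$ consist of the $q$ with $\theta(q)\ge\theta/2$ whose $(x_2,z)$-coordinates are within maximum-norm distance $60R\theta(q)$ of the square of $Q$. It contains every point seen from $Q$. For $q\in Q^+$ put $D_q=2\theta(q)/\theta\ge1$. The part of $Q^+$ with a given value $D$ of $D_q$ has $\Lambda$-measure $\lesssim sD^4n_Q$. A given $q$ lies in $Q^+$ for $\lesssim D_q^2$ blocks of width $\theta$.

*Step 2: the good event.* Fix $Q$ and $P\in\mathcal P_\theta$. If $p$ sees $q$, put

$$g'(\tau)=g_{\theta(q)}\Big(\frac{\theta\tau_1-y_3/R}{\theta(q)},\ \tau_2\Big).$$

Its components have polynomial norms bounded by an absolute constant $C_2$. Applying (4) at $q$ and expanding the exponential gives

$$\Gamma^P_\theta(p,q')=e^{-i\Phi_{q'-q}(\xi^q)}\sum_{\gamma\in\mathbb N_0^3}\frac{\big(-iY_{q,\theta(q)}(q')\big)^\gamma}{\gamma!}\,\Gamma_\theta^{P(g')^\gamma}(p,q).\tag{8}$$

For $q\in Q^+$ define

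$$f_{q,\gamma}(p)=\frac{\Gamma_\theta^{P(g')^\gamma}(p,q)}{D_qC_2^{|\gamma|}}\,\mathbf 1\{p\text{ sees }q,\ |p-q|\ge\rho\},\qquad\pi(q,\gamma)=2^{-|\gamma|-3}D_q^{-5}.$$

Set both to zero for other $q$. By step 1, $\pi$ satisfies the hypotheses of lemma 3.2 with $n=n_Q$, if $s_0$ is small.

By lemma 2.1(a), $|f_{q,\gamma}|^r\lesssim F_q$ uniformly in $\gamma$, where $F_q$ is $(m_\theta(\cdot,q)/D_q)^r$ times the same indicator. Parts (a) and (b) of that lemma give $F_q\lesssim\rho^{-1/2}$ and

$$\int_QF_q\,d\Lambda\lesssim\frac sR\,D_q^{-r}\,\theta^{1-r}\big(R\theta(q)\big)^{3-r}\lesssim s\,n_Q^{1-r/2}.$$

For bounded $F\ge0$, the exponential formula for Poisson processes gives

$$\mathbb P\Big(\sum_{p\in\Pi}F(p)>2\int F\,d\Lambda+t\sup F\Big)\le e^{-t}.$$

Take $t=10\log R$, and use the Mecke formula for a union bound over $q\in\Pi\cap\Omega$. Since $n_Q^{1-r/2}\ge\rho^{-1/4}$, we obtain, for all such $q$ and all $\gamma$,

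$$\|f_{q,\gamma}\|^r_{L^r(\omega)}\lesssim(s_0+o(1))\,n_Q^{1-r/2}.$$

For small $s_0$ these functions are therefore all admissible in (7). There are at most $R$ combinations of levels, blocks and polynomials. Thus, with probability at least $1-R^{-3}$, admissibility and (7) hold for all of them. By passing to the limit, (7) also holds for absolutely convergent series. The rest of the proof is deterministic.

*Step 3: interference in a block.* The true cloud is feasible for (3), and a minimizer exists by weak-* compactness. Put $\nu_i=\mu_i-\alpha_i\delta_{p_i}$. Let $\nu_0$ be $\mu_0$ minus the droplets without a cell. Then

$$\Big\|K\sum_{i\ge0}\nu_i\Big\|\le2\varepsilon,\qquad\sum_{i\ge0}\|\nu_i\|\le2R^3.$$

If $h(p_i)>a$, write $\theta_i=\theta(p_i)$. A cell of shape $\mathcal C$ has $\theta_i\le\theta_0$. Hence $|Y_{p_i,\theta_i}|\le C_1$ on cells of either shape, for a constant $C_1\ge1$. Let $\mathsf e_i$ and $X_i$ be the quantities of lemma 3.3. Then

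$$\Big|\int Y^\gamma\,d\tilde\nu_i\Big|\le C_1^{|\gamma|}\mathsf e_i\qquad\text{for all }\gamma.\tag{9}$$

By Cauchy–Schwarz, $|B^P_\theta[v]|\lesssim\theta^{-1/2}\|v\|$. Step 1 therefore shows that, for $p\in Q$,

$$\Big|\sum_{j:\ p\text{ sees }p_j}\int\Gamma^P_\theta(p,\cdot)\,d\nu_j\Big|\lesssim\theta^{-1/2}\varepsilon'.\tag{10}$$

In the loop we take $\varepsilon'=R^{-15}$, which absorbs the negligible terms. At the last level, $\nu_0=0$ and every point sees every other, so we take $\varepsilon'=\varepsilon$.

Let $\varphi(p)$ be the part of the sum in (10) with $|p-p_j|\ge\rho$. By (8) and (9), it is a combination of the $f_{p_j,\gamma}$ with

$$\sum|c_{p_j,\gamma}|\log\frac e{\pi(p_j,\gamma)}\lesssim S_Q:=\sum_{p_j\in Q^+}D_{p_j}^2\mathsf e_j.$$

Also by (8) and (9), the $j$-th term of (10) is $\lesssim\mathsf e_j$. It is omitted from $\varphi$ only on a ball of $\Lambda$-measure $\lesssim\rho^3/R\le R^{-1/4}$. Hence

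$$\int_Q|\varphi|\,d\Lambda\lesssim n_Q\theta^{-1/2}\varepsilon'+R^{-1/4}S_Q.$$

Since $n_Q^{2\sigma}\le R^{1/8}$, inequality (7) yields

$$\sum_{p_i\in Q}|\varphi(p_i)|\lesssim\eta S_Q+R^{1/8}n_Q\theta^{-1/2}\varepsilon'.\tag{11}$$

*Step 4: summation.* At a droplet $p_i\in Q$, the only term of (10) omitted from $\varphi$ is $j=i$. So $X_i$ is at most the sum of the four values $|\varphi(p_i)|$, plus $O(\theta^{-1/2}\varepsilon')$.

Multiply (11) by $\theta^M$ and sum over $P$, the blocks and $\theta$. The overlap bound of step 1 shows that the total coefficient of $\eta\,\mathsf e_j$ is

$$\lesssim\sum_{\theta\le2\theta_j}\theta^M(\theta_j/\theta)^4\lesssim\theta_j^M.$$

Thus

$$\sum_{\theta_i\ge\theta_*}\theta_i^MX_i\lesssim\eta\sum_{h(p_j)>a}\the\theta_j^M\mathsf e_j+R^{17/8}\varepsilon'.\tag{12}$$

Let $L=\theta_*^MR^3$ in the loop and $L=0$ at the last level. The terms with $\theta_j<\theta_*$ contribute $O(L)$ to (12).

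For $\theta_i\ge\theta_*$ we have $w_i\asymp\theta_i^M$. All other cells have $w_i\lesssim\theta_*^M$. Comparing the minimizer with the true cloud therefore gives

$$\sum_{\theta_i\ge\theta_*}w_i\big(\|\mu_i\|-|\alpha_i|\big)\le CL.$$

Multiply the inequality of lemma 3.3 by $w_i$, sum, and insert (12). For sufficiently small $\eta$, the terms containing $\mathsf e_j$ can be absorbed on the left. We obtain

$$\sum_{\theta_i\ge\theta_*}\theta_i^M\mathsf e_i\lesssim R^{17/8}\varepsilon'+L.\tag{13}$$

*Step 5: the estimates.* Regard $e^{i\Phi_{q-p_i}(\xi^{p_i})}$ and its product with $q-p_i$ as functions of $Y$. On $|Y|\le C_1$, their $C^2$ norms are $\lesssim\theta_i^{-3}$. Taylor's formula gives

$$|\hat\alpha_i-\alpha_i|+\Big|\int(q-p_i)\,d\mu_i\Big|\lesssim\theta_i^{-3}\mathsf e_i.$$

If the right side is small, then $|\hat\alpha_i|\ge1/2$ and the same bound holds for $|\hat p_i-p_i|$.

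In the loop, $\theta_0^M\asymp R^{-8}$, so the right side of (13) is $O(R^{-12})$. If $h(c_i)\ge a+T/2$, then $\theta_i\gtrsim\theta_0$. The error is then $\lesssim\theta_0^{-3}R^{-4}=o(R^{-3})$, which proves (i). At the last level all $\theta_i$ equal $1$, and the total error is $\lesssim R^{17/8}\varepsilon$. This proves (ii). ∎

*Proof of theorem 3.1.* Assume the events of propositions 2.2 and 3.4, and $N\le R^2$. Assume also that no droplet has $|h(p_j)-a-T|\le2R^{-3}$ at any level of the loop. The expected number of exceptions is $O(R^{\beta/2-2})$. Hence all these events hold with probability at least $1-1/R$.

We show by induction that, after the round at level $a$, the atoms of $\hat u$ correspond exactly to the droplets with $h>a+T$, each with error at most $R^{-3}$. This is true initially, because $h\le3R/2$ on $\Omega$.

In the round at level $a$, the induction hypothesis gives

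$$\big|B[v^\varepsilon-K\hat u]-B[Ku_a]\big|\lesssim\theta_0^{-1/2}\varepsilon+NR^{-3}=o(1).$$

By proposition 2.2(ii), each selected cell contains a droplet of $u_a$. The cells have diameter $o(\rho)$, so this droplet is unique and different cells contain different droplets.

By proposition 2.2(i), every droplet with $a\le h\le a+2T$ passes the threshold. It therefore lies within distance $\rho/2$ of a selected point. By separation, it is the droplet in that point's cell.

The droplets with $h>a+2T$ receive their cells from $\hat u$. Thus proposition 3.4(i) applies. Since $h$ is $2$-Lipschitz near $\Omega$, step 4 retains exactly the droplets with $h>a+T$. This completes the induction.

When the loop ends, $a+T<0$ and all droplets have been found. Proposition 3.4(ii) gives the error bound. ∎

**Remark 3.5.** Errors do not accumulate, because each fit estimates all detected droplets afresh from $v^\varepsilon$. Moreover, the proof uses only feasibility of the minimizer and one comparison of objective values. Both tolerate sufficiently small inverse polynomial errors. For a fixed inverse polynomial target accuracy one may therefore discretize $p$ and $\xi$ with inverse polynomial mesh. Each fit then becomes a second-order cone program of polynomial size.

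## 4. Resolution Bounds for Droplet Holography

### Analysis of the intensity

Away from the shadow of the cloud, the field, its twin and the quadratic term have different local frequencies. They can be separated as in off-axis holography [20].

Let $w$ be a smooth function that equals $1$ on the $1/4$-neighbourhood of $\Xi$ and is supported in its $1/2$-neighbourhood. The Fourier transform $\hat\chi(\xi)=2\pi J_1(|\xi|)/|\xi|$ is positive on $\Xi$, because $\sqrt{13}$ is smaller than the first positive zero of the Bessel function $J_1$. For $\xi\in\Xi$ define

$$\mathcal TG(\xi)=\frac{e^{iZ|\xi|^2/2}}{\hat\chi(\xi)}\int w(X/Z)\,(1-G(X))\,e^{-iX\cdot\xi}\,dX.$$

This uses $G$ only on the detector $Z\operatorname{supp}w$. By Plancherel's theorem, $\mathcal T$ is Lipschitz from $L^2$ of the detector to $H$, with a constant $C_3$ independent of $R$.

**Proposition 4.1 (Recovery from the intensity).** *Assume the hypotheses and the event of theorem 3.1. Let $G^\varepsilon$ differ from (1) by at most $\varepsilon\le R^{-15}/(2C_3)$ in $L^2$ of the detector. Then $k\ge1$ runs of algorithm 1.2, with the data corrected as below, recover all droplets with total error at most*

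$$2C_3R^3\varepsilon+R^{-17k}.$$

*Proof.* We first show that $\mathcal E(u):=\mathcal TG-Ku$ is negligible. We have $1-G=U+\bar U-|U|^2$, and $U$ is a superposition of chirps $\psi_{Z+z}(X-x)$ with $(x,z)$ within bounded distance of $\Omega$. On the detector, their phase gradients satisfy

$$\Big|\frac{X-x}{Z+z}-\frac XZ\Big|\le\frac1{10}.$$

Substitute $X=ZX'$ in the integral defining $\mathcal T$. For $\bar U$, the second component of the total phase gradient has modulus at least $Z$. For $|U|^2$ it has modulus at least $4Z/5$. Both contributions are negligible by integration by parts.

For $U$, the phase is exactly quadratic, and $w=1$ near its critical point. All higher terms of the stationary phase expansion therefore vanish. Up to a negligible error, each chirp contributes its Fourier transform $e^{-ix\cdot\xi-i(Z+z)|\xi|^2/2}$. Integrating over the discs and summing gives $Ku$.

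Differentiation with respect to an amplitude or a position introduces only polynomial factors. Thus $\|\mathcal E(u)\|\le R^{-20}$, and $\|\mathcal E(\hat u)-\mathcal E(u)\|\le R^{-20}\delta$ whenever the total error of $\hat u$ is at most $\delta\le1$.

Use the data $\mathcal TG^\varepsilon$ in the first run. In later runs use $\mathcal TG^\varepsilon-\mathcal E(\hat u)$, where $\hat u$ is the previous output. Starting with $\delta_0=1$, the $k$-th run has noise level $C_3\varepsilon+R^{-20}\delta_{k-1}\le R^{-15}$. By theorem 3.1 its error is at most

$$\delta_k:=C_3R^3\varepsilon+R^{-17}\delta_{k-1}.$$

Solving this recursion proves the claim. ∎

### Optimality

The converse is a counting argument of the kind used for lower bounds in sparse recovery [21].

**Theorem 4.2 (Limit for all methods).** *There is $C=C(\beta,A)$ such that the following holds for large $R$. Let*

$$R^{-20}\le\delta\le\frac12,\qquad C\,\frac{\log(1/\delta)}{\log R}\le s\le R^{1/8},\qquad\varepsilon=\delta\sqrt{sR^2}.$$

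*Let $\Psi$ be any map that assigns to each element of $H$ a set of at most $2sR^2$ points. For a random cloud of density $s$, with probability at least $1/2$ there is $v^\varepsilon$ with $\|v^\varepsilon-Ku\|\le\varepsilon$ such that fewer than half of the droplets lie within distance $1$ of $\Psi(v^\varepsilon)$.*

*Proof.* On $\Omega\times\Xi$ we have $|\Phi_p(\xi)|\le12R$. Truncate the exponential series after $\lceil100R\rceil$ terms. This shows that $Ku$ is within $O(R^3e^{-R})\le\varepsilon/2$ of a fixed space $V$ of polynomials with $\dim V\lesssim R^2$.

The independent classes of cubes from proposition 2.2 give $\mathbb E\|Ku-\mathbb EKu\|^2\lesssim sR^2$. Since $\xi_2\ge1$, integration in $x_2$ and $z$ gives $|\mathbb EKu|\lesssim s$. Hence $\|Ku\|\lesssim\sqrt{sR^2}$ with probability at least $3/4$.

The corresponding ball of $V$ has an $\varepsilon/2$-net with at most $\exp(C'R^2\log(1/\delta))$ elements. On this event we can choose $v^\varepsilon$ in the net.

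For a fixed element of the net, the unit balls around the points returned by $\Psi$ have total $\Lambda$-measure at most $9s^2R$. The probability that they contain at least $sR^2/4$ points of $\Pi$ is at most

$$\Big(\frac{36es}R\Big)^{sR^2/4}\le\exp\Big(-\frac{sR^2\log R}8\Big).$$

If $C\ge16C'$, the union bound over the net tends to zero. Finally, $N\ge sR^2/2$ with probability tending to one, since the expected fraction of removed points is $O(R^{-1/8})$. ∎

**Remark 4.3.** Take $\varepsilon=R^{-15}$. Theorems 3.1 and 4.2 then place the limit of recovery from (2) between two constant multiples of $R^2$ droplets. If instead $\delta=R^{-o(1)}$, every fixed density $s>0$ is out of reach. So theorem 3.1 needs some negative power of $R$ in its noise bound. For fixed $\delta$, no method exceeds the order $R^2/\log R$.

## 5. Conclusion and Future Prospects

For separated random clouds in the single-scattering Fresnel model, and for polynomially small noise, one hologram determines a number of droplets proportional to its number of pixels. Greedy selection with convex fitting attains this order. Averaging tangential slits over many scales removes the logarithm from the detection, and the sampling inequality removes it from the fit.

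The result is asymptotic. We have not optimized $s_0$, $R_0$ or the exponent $15$, and we make no claim about numerical performance. The theorem also says nothing about unmodified orthogonal matching pursuit.

Three questions remain open here:

- Is the order $R^2\log(1/\delta)/\log R$ of theorem 4.2 attained at every noise level?
- Can the separation $R^\beta$ be reduced to a constant?
- Does the result survive multiple scattering, which is physically relevant at constant shadow density?

For the last question, note that the proof of proposition 3.4 already allows the amplitudes to depend on all positions. Their independence enters the recovery proof only in proposition 2.2.
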